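# Exact regularization of linear programs without duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a feasible linear program has a finite optimal value, and that we add to its objective a small positive multiple of a real-valued convex function with compact level sets. The solutions of the new problem are then exactly the solutions of the linear program that minimize the added function. We give a short primal proof of this theorem, in the form due to Friedlander (2005). The proof reflects one nonoptimal point of each support through a nearly optimal point and applies convexity once. It uses no multipliers, separation theorem, error bound, or vertex representation. The known description of the threshold by a Lagrange multiplier follows as a consequence.

**Key words.** linear programming, exact regularization, convexity, elementary proof

## 1. Introduction

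Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$, and suppose that the linear program (LP)

$$\text{(P)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad c^Tx\qquad\text{subject to}\quad Ax=b,\quad x\ge0$$

is feasible and has a finite optimal value. Given a convex function $\phi:\mathbb R^n\to\mathbb R$ with compact level sets and a parameter $\delta\ge0$, form the regularized problem

$$(\mathrm P_\delta)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad c^Tx+\delta\phi(x)\qquad\text{subject to}\quad Ax=b,\quad x\ge0.$$

Friedlander [Fri05, Theorem 3.1] shows that, for all small $\delta>0$, every solution of $(\mathrm P_\delta)$ solves (P) and minimizes $\phi$ among the solutions of (P). In §3 we prove this theorem from first principles.

The phenomenon goes back to Mangasarian and Meyer [MM79], who study differentiable, convex, and Lipschitz perturbations of LPs. Ferris and Mangasarian [FM91] and Friedlander and Tseng [FT07] extend the theory to convex programs. More recent work gives the threshold for quadratic regularization over a polytope [GN24] and estimates it for random costs [FKPS25].

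The shortest earlier argument known to us is that of [FT07, Theorem 2.1]. It starts from a Lagrange multiplier for the problem of minimizing $\phi$ over the solutions of (P). As that paper shows, the existence of this multiplier is equivalent to exactness. The difficulty therefore sits in the multiplier theorem for polyhedral constraints, which must be applied to a problem with no strictly feasible point. The proof in [Fri05] rests on the same theorem.

Our proof instead exhibits a descent direction at every nonoptimal feasible point. We construct finitely many *infeasible* points whose cost is below the optimal value. Because they are finite in number, they remain better than every feasible point after a small regularization. From each nonoptimal feasible point, a short step toward one of them preserves feasibility.

Two ingredients are classical: there are only finitely many active sets, and inactive constraints can be ignored locally. Polyhedral finiteness underlies finite termination of the proximal point method [Roc76], and both ingredients appear in the face-by-face analysis of the quadratic case in [GN24, Lemma 2.4]. The step that we have not found in earlier work is the use of the reflected points (3.1) as fixed points of comparison.

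In §4 we derive the known multiplier description of the threshold from the theorem, and in §5 we compare the available proofs.

## 2. Preliminaries

Write $\mathcal F=\{x\mid Ax=b,\ x\ge0\}$ for the feasible set and $p^*=\inf_{x\in\mathcal F}c^Tx$ for the optimal value. Except where stated otherwise, we work under the two hypotheses of [Fri05].

**Assumption 2.1** (The linear program). *$\mathcal F\neq\emptyset$ and $p^*>-\infty$.*

**Assumption 2.2** (The regularizer). *The function $\phi:\mathbb R^n\to\mathbb R$ is convex, and $\{x\mid\phi(x)\le\beta\}$ is compact for every $\beta\in\mathbb R$.*

Let $f_\delta(x)=c^Tx+\delta\phi(x)$, and define the possibly empty sets

$$\mathcal S=\{x\in\mathcal F\mid c^Tx=p^*\},\qquad \mathcal S_\delta=\operatorname*{argmin}_{x\in\mathcal F}f_\delta(x),\qquad \mathcal S_\phi=\operatorname*{argmin}_{x\in\mathcal S}\phi(x).$$

The *support* of $x$ is the index set $\{i\mid x_i\ne0\}$.

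We need two consequences of Weierstrass's theorem, which says that a function attains its minimum if its level sets are closed and one of them is nonempty and bounded. First, $\phi$ is bounded below. Adding a constant to $\phi$ changes none of the sets above, so **we assume that $\phi\ge0$**. Second, **$\mathcal S_\delta\ne\emptyset$ for every $\delta>0$**, because each set $\{x\in\mathcal F\mid f_\delta(x)\le\alpha\}$ is closed and lies in the compact set $\{x\mid\phi(x)\le(\alpha-p^*)/\delta\}$.

## 3. Main result

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there is a $\bar\delta>0$ such that $\mathcal S_\delta\subseteq\mathcal S$ for all $\delta\in[0,\bar\delta]$. Moreover, $\mathcal S_\delta=\mathcal S_\phi\neq\emptyset$ for all $\delta\in(0,\bar\delta]$.*

*Proof.* For each support $I$ that occurs in $\mathcal F\setminus\mathcal S$, pick one point $v\in\mathcal F\setminus\mathcal S$ with that support. Since $c^Tv$ exceeds the infimum $p^*$, there is a $w\in\mathcal F$ with $c^Tw<\tfrac12(p^*+c^Tv)$. The reflection $y^I:=2w-v$ satisfies

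$$Ay^I=b,\qquad c^Ty^I<p^*,\qquad y^I_i=2w_i\ge0\quad\text{for } i\notin I. \tag{3.1}$$

There are finitely many supports, so we can choose $\bar\delta>0$ with $f_{\bar\delta}(y^I)\le p^*$ for all these $I$.

Now let $\delta\in[0,\bar\delta]$, and let $x\in\mathcal F\setminus\mathcal S$ have support $I$. Because $\phi\ge0$,

$$f_\delta(y^I)\le p^*<c^Tx\le f_\delta(x). \tag{3.2}$$

For small $t\in(0,1)$ the point $x(t)=(1-t)x+ty^I$ is feasible. Indeed, $Ax(t)=b$, the coordinates in $I$ stay positive, and the others are nonnegative by (3.1). Convexity and (3.2) give $f_\delta(x(t))<f_\delta(x)$, so $x\notin\mathcal S_\delta$. Hence $\mathcal S_\delta\subseteq\mathcal S$.

If also $\delta>0$, then $\mathcal S_\delta$ is a nonempty subset of $\mathcal S$, so it is the set of minimizers of $f_\delta$ over $\mathcal S$. On $\mathcal S$ we have $f_\delta=p^*+\delta\phi$, and therefore $\mathcal S_\delta=\mathcal S_\phi$. □

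The second assertion necessarily excludes $\delta=0$, because $\mathcal S_0=\mathcal S$. The corresponding sentence of [Fri05, Theorem 3.1] must be read in the same way (see §4.2).

The proof does not assume that (P) attains its optimal value; it yields that fact as well. If a solution $x^*$ is known, we may take $w=x^*$ throughout. Writing $v^I$ for the point chosen with support $I$, we see that any $\bar\delta>0$ is admissible if

$$\bar\delta\,\phi(2x^*-v^I)\le c^Tv^I-p^*\qquad\text{for every } I. \tag{3.3}$$

## 4. Threshold values

Theorem 3.1 is now proved in full. This section shows that the additional information given by the duality proofs can be recovered from it.

### 4.1. The multiplier

Let $\phi^*=\min_{x\in\mathcal S}\phi(x)$. Call $\mu\ge0$ a *multiplier* if

$$\phi(x)+\mu(c^Tx-p^*)\ge\phi^*\qquad\text{for all }x\in\mathcal F. \tag{4.1}$$

This is the usual notion for the constraint $c^Tx\le p^*$ in the problem of minimizing $\phi$ over $\{x\in\mathcal F\mid c^Tx\le p^*\}$. The following description is due to Friedlander and Tseng [FT07]. Here the existence of a multiplier comes from Theorem 3.1. We use the convention $1/0=+\infty$.

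**Proposition 4.1.** *Under Assumptions 2.1 and 2.2, a least multiplier $\mu^*$ exists. For every real $\delta>0$:*

*(a) if $\delta<1/\mu^*$, then $\mathcal S_\delta=\mathcal S_\phi$;*

*(b) if $\delta=1/\mu^*$, then $\mathcal S_\delta\supseteq\mathcal S_\phi$;*

*(c) if $\delta>1/\mu^*$, then $\mathcal S_\delta\cap\mathcal S=\emptyset$.*

*Proof.* The number $1/\delta$ is a multiplier exactly when $f_\delta\ge p^*+\delta\phi^*$ on $\mathcal F$. The right-hand side is the minimum of $f_\delta$ over $\mathcal S$, and it is attained precisely on $\mathcal S_\phi$. Thus

$$1/\delta\text{ is a multiplier}\iff\mathcal S_\phi\subseteq\mathcal S_\delta\iff\mathcal S_\delta\cap\mathcal S\ne\emptyset. \tag{4.2}$$

By Theorem 3.1, $1/\bar\delta$ is a multiplier. Since $c^Tx\ge p^*$ on $\mathcal F$, the multipliers form a closed half-line $[\mu^*,\infty)$. Parts (b) and (c) follow from (4.2).

If $1/\delta>\mu^*$, then (4.1) holds with $\mu=1/\delta$, and the inequality is strict on $\mathcal F\setminus\mathcal S$. Equality therefore holds precisely on $\mathcal S_\phi$, which proves (a). □

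The optimal dual variable $\mu_\phi^*$ used in [Fri05] satisfies (4.1), so $\mu_\phi^*\ge\mu^*$. Part (a) thus covers the whole interval $0<\delta<1/\mu_\phi^*$ obtained there.

We also recover the known version of the theorem without compact level sets (cf. [MM79, FT07]).

**Corollary 4.2.** *Suppose that Assumption 2.1 holds, that $\phi:\mathbb R^n\to\mathbb R$ is convex (not necessarily bounded below), and that $\mathcal S_\phi\neq\emptyset$. Then the conclusions of Proposition 4.1 hold.*

*Proof.* Take $x^*\in\mathcal S_\phi$ and put $\psi(x)=\phi(x)+\|x-x^*\|_2^2$. A real-valued convex function on $\mathbb R^n$ is continuous and has an affine minorant [Roc70, §§10, 12]. Hence $\psi$ satisfies Assumption 2.2, and its only minimizer over $\mathcal S$ is $x^*$. By Theorem 3.1, $x^*$ minimizes $c^Tx+\delta\psi(x)$ over $\mathcal F$ for some $\delta>0$.

For $x\in\mathcal F$ and $t\in(0,1)$, compare $x^*$ with $(1-t)x^*+tx$ and use convexity of $f_\delta$ to get

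$$0\le t\big(f_\delta(x)-f_\delta(x^*)\big)+\delta t^2\|x-x^*\|_2^2.$$

Dividing by $t$ and letting $t\downarrow0$ shows that $x^*\in\mathcal S_\delta$. The equivalences (4.2) need only $\mathcal S_\phi\ne\emptyset$, so a multiplier exists. The rest of the proof of Proposition 4.1 is unchanged. □

### 4.2. An example with the $\ell_1$ norm

Take $\phi(x)=\|x\|_1$ and the LP

$$\text{minimize}\quad x_1\qquad\text{subject to}\quad 4x_1+2x_2+x_3=4,\quad x\ge0.$$

The feasible set is the triangle with vertices $(1,0,0)$, $(0,2,0)$, and $(0,0,4)$. The function $f_\delta$ is linear on it, with vertex values $1+\delta$, $2\delta$, and $4\delta$. Hence $\mathcal S$ is the edge joining the last two vertices, $\mathcal S_\phi=\{(0,2,0)\}$, and $\mu^*=1$.

Both endpoints of the interval in Proposition 4.1(a) must be omitted. At $\delta=0$, the solution $(0,0,4)$ does not minimize $\phi$ over $\mathcal S$. At $\delta=1$, the point $(1,0,0)$ solves $(\mathrm P_\delta)$ but not (P). So the value $\bar\delta=1/\mu_\phi^*$ given in the proof in [Fri05] may have to be decreased slightly. This does not affect the existence of a positive threshold.

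## 5. Discussion

The other proofs that we know take one of three routes, and each draws on a substantial fact about polyhedra.

- *Multipliers.* The arguments of [Fri05, FT07] need the existence of multipliers under affine constraints without a Slater point, as in [Roc70, Theorem 28.2]. Given that result, they finish with a computation like the one in §4.1.
- *Error bounds.* Hoffman's theorem [Hof52] gives an $\alpha>0$ with $c^Tx-p^*\ge\alpha\operatorname{dist}(x,\mathcal S)$ on $\mathcal F$. This is the weak sharp minimum property [BF93]. One then confines the regularized solutions to a bounded set and compares $\alpha$ with $\delta$ times a Lipschitz constant of $\phi$.
- *Vertices.* For a polytope and a quadratic regularizer, [GN24] writes each feasible point as a convex combination of vertices and checks first-order conditions at the vertices. An unbounded feasible set would also require a representation of its recession cone.

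The proof in §3 needs none of these facts, and it is about as short as the deductions that follow them. Given that $\phi$ is bounded below, the inclusion $\mathcal S_\delta\subseteq\mathcal S$ uses only the definitions of infimum and convexity and the finiteness of the number of supports. Compactness serves only to provide that lower bound and to ensure that $(\mathrm P_\delta)$ has a solution.

The standard form is also inessential. If $v$ satisfies a linear inequality with equality and $w$ satisfies the inequality, then $2w-v$ satisfies it too. The same proof therefore applies to any polyhedron, with active sets in place of supports.

The simplification does not give an efficient way to compute a threshold. Condition (3.3) may involve exponentially many supports, and it need not give the best value. For computation, the procedure of [Fri05], which solves (P) and then finds a multiplier, remains the natural one.
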